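# On the Exact Complexity of Learning the Spectrum of a Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study large margin classifiers whose kernel matrix has prescribed eigenvectors and learned eigenvalues. Bousquet and Herrmann showed that their Rademacher complexity exceeds the bound for a single kernel by a factor of order at most $\sqrt{\ln n}$. Later results give the true factor up to a multiplicative constant. We show that, for every system of eigenvectors, this factor equals $\kappa+O(e^{-b\kappa})$, where $b>0$ is universal and $\kappa$ is an explicit integral in which each eigenvector enters separately. The exponential form of the error is optimal. We also obtain an asymptotically exact formula under any permutation invariant constraint on the spectrum, and we characterize the eigenvectors for which the original bound is attained.

## 1 Introduction

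A Support Vector Machine is only as good as its kernel, so it is natural to let the data select the kernel. When all $2n$ training and test instances are known beforehand, this amounts to selecting a matrix. Cristianini et al. [8] suggested fixing its eigenvectors $u_1,\dots,u_{2n}$ and tuning its eigenvalues. Lanckriet et al. [9] showed how to maximize the margin over such families.

Bousquet and Herrmann [4, Theorem 3] estimated the price of this freedom. For trace $c$ and margin $M$, the Rademacher complexity of the resulting *spectral class* is

$$\frac{\sqrt c}{nM}\,\mathbb E Z,\qquad Z=\max_i|\langle u_i,\sigma\rangle|,$$

where $\sigma$ is a vector of random signs. They bounded $\mathbb EZ$ by $\sqrt{2\ln 2n}$. (With $2n$ eigenvectors their argument gives $\sqrt{2\ln 4n}$. The difference plays no role here.) This bound ignores the eigenvectors, although $\mathbb EZ=1$ for the canonical basis.

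Subsequent bounds for learning kernels do not remove this gap. The bound of Srebro and Ben-David [13] grows with the number of base kernels, which here is $2n$. Cortes et al. [7] made the dependence logarithmic. Maurer et al. [11] showed that the logarithm need only multiply the largest eigenvalue of the base kernels. A spectral class is generated by kernels of rank one, so both results again give the order $\sqrt{\ln n}$.

More is known in probability. Steinerberger [14] proved that $\sqrt{2\ln n}$ is asymptotically the worst case over all systems of unit vectors, guided by the heuristic that orthogonal sums are almost independent. Sinha [12] studied finer asymptotics and Hadamard-type examples. Gaussian approximations [5, 6] predict the same value for all orthonormal bases, so they can be accurate only when the eigenvectors are sufficiently spread out. Bednorz and Latała [2] characterized all Rademacher averages up to a constant factor.

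The closest result is due to Latała and Strzelecka [10, Theorems 2 and 3]. For a log-concave vector with uncorrelated coordinates, they showed that the expected largest modulus is within a universal factor of its value for independent coordinates with the same laws. Applied to a rotated cube and combined with the contraction principle, this shows that $\mathbb EZ$ has the order of magnitude of

$$\kappa=\int_0^\infty\Big(1-\prod_i P\big(|\langle u_i,\sigma\rangle|<t\big)\Big)\,dt. \tag{1}$$

In this paper we replace that multiplicative constant by an exponentially small additive error. For every $n$ and every orthonormal basis,

$$|\mathbb EZ-\kappa|\le Ce^{-b\kappa}.$$

The eigenvectors may be sparse or spread out, and their supports may overlap in any way.

In section 2 we compare $Z$ with a maximum of independent variables. In section 3 we deduce the formula, prove that its accuracy is optimal, and treat constrained spectra. Section 4 evaluates the complexity for particular eigenvectors.

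## 2 Comparing Eigenvectors with Independent Variables

We first fix the notation. Put $N=2n$ and identify a function with the vector of its values on the $N$ instances. With $\sigma$ uniform on $\{-1,1\}^N$, the Rademacher complexity of a class $\mathcal F$ is $\frac1n\mathbb E\sup_{f\in\mathcal F}\langle\sigma,f\rangle$. The hyperplanes with margin $M$ for a kernel matrix $K$ are the vectors $K^{1/2}x$ with $\|x\|\le1/M$.

Let $U$ be an orthogonal matrix with columns $u_i=(u_{il})_l$, and put $v_i=\langle u_i,\sigma\rangle$. Let $\Lambda$ be a non-empty subset of the simplex $\Delta=\{\lambda\ge0:\sum_i\lambda_i=1\}$. We write $R(U,\Lambda)$ for the complexity of all hyperplanes with margin $M$ for the kernels $cU\operatorname{diag}(\lambda)U^\top$, $\lambda\in\Lambda$. As in [4], the Cauchy–Schwarz inequality gives

$$R(U,\Lambda)=\frac{\sqrt c}{nM}\,\mathbb E\sup_{\lambda\in\Lambda}\Big(\sum_i\lambda_iv_i^2\Big)^{1/2}. \tag{2}$$

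The spectral class of [4] is the case $\Lambda=\Delta$, where the supremum equals $Z$.

The letters $C$ and $b$ denote positive universal constants which may change from line to line. "Large" means larger than a universal constant.

For a unit vector $u$ and $t\ge0$, define

$$\psi_u(\theta)=\sum_l\ln\cosh(\theta u_l),\qquad I_u(t)=\sup_{\theta\ge0}\big(\theta t-\psi_u(\theta)\big).$$

The function $x^{-2}\ln\cosh x$ decreases from $1/2$ on $(0,\infty)$. Together with Markov's inequality, this gives

$$P(\langle u,\sigma\rangle\ge t)\le e^{-I_u(t)}\le e^{-t^2/2},\qquad I_u(rt)\ge r^2I_u(t)\quad(r\ge1). \tag{3}$$

### 2.1 One eigenvector

We need a converse to the first inequality in (3). Converses based on Cramér's change of measure are classical, see for instance [16]. We prove one in the form that we shall use.

**Lemma 1** *Let $u$ be a unit vector, $v=\langle u,\sigma\rangle$, $t>0$ and $P(v\ge t)=e^{-h}>0$. There is $\theta\ge0$ such that*

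$$e^{\psi_u(\theta)-\theta t}\le Che^{-h}\qquad\text{and}\qquad\sum_lu_l\tanh(\theta u_l)\ge t-1.$$

*In particular, $h-\ln(Ch)\le I_u(t)\le h$.*

**Proof:** We may assume $u_l\ge0$. Write $\psi=\psi_u$, and note that $h\ge\ln2$. Let $P_\theta$ be the product measure with density $e^{\theta v-\psi(\theta)}$. The probability $P_\theta(v\ge t)$ is at most $1/2$ at $\theta=0$ and tends to $1$ as $\theta\to\infty$. Choose $\theta$ so that it equals $1/2$. Then $t$ is a median of $v$ under $P_\theta$. Since the variance is at most $1$, the mean $\sum_lu_l\tanh(\theta u_l)$ is at least $t-1$.

Put

$$a_l=\theta u_l,\quad V=\sum_l\min(1,a_l^2),\quad S=\theta(v-t),\quad \zeta=\mathbb E_\theta[e^{-S};\,v\ge t].$$

Then $e^{-h}=e^{\psi(\theta)-\theta t}\zeta$ and $P_\theta(v\ge t,\ S\le x)\le e^x\zeta$. We must show that $1/\zeta\le Ch$.

The function $g=\min(1,\max(S,0))$ satisfies

$$\operatorname{Var}_\theta g\ge P_\theta(g=0)P_\theta(g=1)\ge\tfrac12\big(\tfrac12-e\zeta\big).$$

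Changing $\sigma_l$ from $1$ to $-1$ changes $g$ by at most $\min(1,2a_l)$, and changes it only if $0<S<1+2a_l$. Also $P_\theta(\sigma_l=-1)\le e^{-2a_l}$. The Efron–Stein inequality bounds the variance by the sum of the expected variances in each coordinate. Hence

$$\operatorname{Var}_\theta g\le\sum_le^{-2a_l}\min(1,4a_l^2)\,e^{1+2a_l}\zeta\le4eV\zeta.$$

The two estimates give $1/\zeta\le e(2+16V)$.

To bound $V$, observe that $\frac12=P_\theta(v<t)\le\mathbb E_\theta e^{-S/2}=e^{\theta t/2+\psi(\theta/2)-\psi(\theta)}$. Therefore

$$bV\le\sum_l\ln\big(1+\tanh^2(a_l/2)\big)=\psi(\theta)-2\psi(\theta/2)\le\theta t-\psi(\theta)+2\ln2\le3h.\qquad\square$$

### 2.2 Two eigenvectors

Orthogonal Rademacher sums can be strongly dependent. The next lemma shows that they are nevertheless rarely large together. Let $\Phi(x)=\sqrt{x\ln(e/x)}$. This function is concave and increasing on $[0,1]$, with $\Phi(0)=0$.

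**Lemma 2** *There is a universal $b_0\in(0,1]$ such that, for orthonormal $u,u'$ and $t,t'>0$, the sums $v=\langle u,\sigma\rangle$ and $v'=\langle u',\sigma\rangle$ satisfy*

$$P(v\ge t,\ v'\ge t')\le Ce^{-b_0\min(t,t')}\,\Phi\big(P(v\ge t)\big)\,\Phi\big(P(v'\ge t')\big).$$

**Proof:** We may assume that both probabilities on the right are positive. Take $\theta,\theta'$ from Lemma 1. By symmetry, assume $\theta\ge\theta'$ and $u_l\ge0$. Put $a_l=\theta u_l$, $a_l'=\theta'u_l'$ and

$$G_l=\tfrac12\ln\cosh a_l+\tfrac12\ln\cosh a_l'-\ln\cosh\tfrac{a_l+a_l'}2\ge0,\qquad G=\sum_lG_l.$$

Markov's inequality applied to $e^{(\theta v+\theta'v')/2}$ gives

$$P(v\ge t,\ v'\ge t')\le e^{-G}\big(e^{\psi_u(\theta)-\theta t}\,e^{\psi_{u'}(\theta')-\theta't'}\big)^{1/2}.$$

By Lemma 1, it suffices to prove $G\ge b_0t-C$.

With $d=(a_l-a_l')/2$ we have $\cosh a_l\cosh a_l'=\cosh^2\frac{a_l+a_l'}2+\sinh^2d\ge\cosh^2d$. Thus

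$$(\tanh a_l-\tanh a_l')^2=\frac{4\sinh^2d\,\cosh^2d}{(\cosh a_l\cosh a_l')^2}\le4(1-e^{-2G_l})\le8G_l. \tag{4}$$

Lemma 1 and orthogonality give

$$t-1\le\sum_lu_l(\tanh a_l-a_l').$$

If $a_l'\ge-1$, then $\tanh a_l-a_l'\le2|\tanh a_l-\tanh a_l'|$. By (4) and Cauchy–Schwarz, these indices contribute at most $C\sqrt G$.

If $a_l'<-1$, then $G_l\ge b$ by (4). From $|x|-\ln2\le\ln\cosh x\le|x|$ we also get $G_l\ge\min(a_l,|a_l'|)-\ln2$. Since $u_l\le1$ and $|a_l'|\le\theta$, we have $u_l|a_l'|\le\min(a_l,|a_l'|)$. Such an index therefore contributes at most $2+G_l\le CG_l$.

Altogether $t-1\le C(\sqrt G+G)$, which implies $G\ge b_0t-C$. $\square$

### 2.3 One eigenvector against many

We measure the overlap of two eigenvectors by $\gamma_{ij}=\sum_lu_{il}^2u_{jl}^2$. The rows of $U$ are unit vectors too, so

$$\gamma_{ij}=\gamma_{ji},\qquad\sum_j\gamma_{ij}=1. \tag{5}$$

We shall replace indicators by smooth functions. For $L\ge1$, an *$L$-weight* is an even $C^2$ function $w:\mathbb R\to(0,1]$, non-decreasing on $[0,\infty)$, with $|w'|\le Lw$ and $|w''|\le L^2w$. The following Taylor estimate has a remainder that involves only the two endpoints.

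**Lemma 3** *Let $w_j$ be $L_j$-weights, for $j$ in a finite set $J$. On $\mathbb R^J$ define*

$$g(x)=\prod_j(1-w_j(x_j)),\qquad W(x)=\sum_jw_j(x_j),\qquad\pi_j(x)=\frac{w_j(x_j)}{1+W(x)}.$$

*Given $x,y$, put $\alpha_j=L_j|y_j-x_j|$ and $Q=\sum_j\alpha_j^2(\pi_j(x)+\pi_j(y))$. Then*

$$|g(y)-g(x)|\le C\sqrt Q,\qquad|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le CQ.$$

**Proof:** A product of all but at most two of the factors of $g$ is at most $e^{2-W}$. At any point $z$, the first and second derivatives of $g$ in the direction $y-x$ are therefore bounded in absolute value by

$$e^{2-W}\sum_j\alpha_jw_j\le C\Big(\sum_j\alpha_j^2\pi_j(z)\Big)^{1/2}$$

and

$$e^{2-W}\Big(\sum_j\alpha_j^2w_j+\Big(\sum_j\alpha_jw_j\Big)^2\Big)\le C\sum_j\alpha_j^2\pi_j(z),$$

respectively. In particular $|\langle\nabla g(x),y-x\rangle|\le C\sqrt Q$. If $Q\ge1/2$, both claims now follow from $0\le g\le1$.

Suppose $Q<1/2$, and let $z$ lie between $x$ and $y$. We have $\sum_{\alpha_j>1}\pi_j(x)\le1/2$, and $w_j(z_j)\ge w_j(x_j)/e$ whenever $\alpha_j\le1$. Hence $1+W(z)\ge(1+W(x))/(2e)$. The same holds with $y$ in place of $x$. Since $w_j(z_j)\le w_j(x_j)+w_j(y_j)$, we obtain $\pi_j(z)\le2e(\pi_j(x)+\pi_j(y))$. Taylor's formula gives the second claim, and the first follows because $Q\le\sqrt Q$. $\square$

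**Lemma 4** *In the setting of Lemma 3, let $J\subset\{1,\dots,N\}$, let $i\notin J$, and let $w_i$ be an $L_i$-weight. Then*

$$\Big|\operatorname{Cov}\Big(w_i(v_i),\prod_{j\in J}(1-w_j(v_j))\Big)\Big|\le C\,\mathbb E[w_i(v_i)]\;L_i^3\max_{j\in J}L_j\gamma_{ij}^{1/4}.$$

**Proof:** Regard $f=w_i(v_i)$ and $g=\prod_{j\in J}(1-w_j(v_j))$ as functions of the signs. Put $\eta=\max_jL_j^2\gamma_{ij}^{1/2}$. Since $|\operatorname{Cov}(f,g)|\le\mathbb Ef$, we may assume $\eta\le1$.

Let $D_lf$ and $\bar f_l$ be the half-difference and the average of the values of $f$ at $\sigma_l=1$ and $\sigma_l=-1$. Under $\mathbb E_\rho$, let $(\sigma_l,\sigma_l')$ be independent pairs of uniform signs with correlation $\rho$. We use the standard covariance representation (cf. [3])

$$\operatorname{Cov}(f,g)=\int_0^1\sum_l\mathbb E_\rho[D_lf(\sigma)D_lg(\sigma')]\,d\rho. \tag{6}$$

It holds because the integrand equals $\sum_{A\ne\emptyset}|A|\rho^{|A|-1}\hat f(A)\hat g(A)$ in terms of Walsh coefficients.

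Fix $\rho$. Quantities derived from $f$ will be evaluated at $\sigma$, and those derived from $g$ at $\sigma'$. Let $Q_l=\sum_jL_j^2u_{jl}^2\pi_j$, and let $\bar Q_l$ be its average over $\sigma_l'$. Apply Lemma 3 to a change of the $l$-th sign, once for $g$ and once for $1-w_i$. This gives

$$|D_lg|\le C\bar Q_l^{1/2},\qquad\Big|D_lg-\sum_ju_{jl}\partial_jg\Big|\le C\bar Q_l,\qquad|D_lf-u_{il}w_i'(v_i)|\le CL_i^2u_{il}^2\bar f_l.$$

Since $u_i$ is orthogonal to every $u_j$ with $j\in J$,

$$\sum_lD_lf\,D_lg=\sum_l\big(D_lf-u_{il}w_i'(v_i)\big)D_lg+w_i'(v_i)\sum_lu_{il}\Big(D_lg-\sum_ju_{jl}\partial_jg\Big).$$

Use Cauchy–Schwarz on the first sum and $|w_i'(v_i)|\le2L_i\bar f_l$ on the second. The integrand of (6) is then bounded in absolute value by

$$C\big(L_i^2\sqrt{X\,\mathbb Ef}+L_iX\big),\qquad\text{where }X=\sum_l|u_{il}|\,\mathbb E_\rho[\bar f_l\bar Q_l].$$

It remains to show $X\le CL_i^2\eta\,\mathbb Ef$.

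We have $\sum_l|u_{il}|u_{jl}^2\le\gamma_{ij}^{1/2}$ and $\sum_j\pi_j\le1$. Thus $\sum_l|u_{il}|Q_l\le\eta$ for every $\sigma'$.

If $L_i|u_{il}|\le1$, then $\bar f_l\le e^2f$. As $\bar f_l$ does not depend on the $l$-th pair,

$$\mathbb E_\rho[\bar f_l\bar Q_l]=\mathbb E_\rho[\bar f_lQ_l]\le e^2\,\mathbb E_\rho[fQ_l].$$

Together, these indices contribute at most $e^2\eta\,\mathbb Ef$ to $X$. There are at most $L_i^2$ other indices. Each contributes at most $\eta\,\mathbb Ef$, because $|u_{il}|\bar Q_l\le\eta$. $\square$

### 2.4 General comparison

We now treat pairs with large overlap by Lemma 2 and all others by Lemma 4. Splitting the indices into neighbors and non-neighbors is an idea from Poisson approximation [1].

**Proposition 1** *For every $J\subset\{1,\dots,N\}$ and $t\ge0$, with $\varepsilon=Ce^{-bt}$,*

$$P\Big(\max_{i\in J}|v_i|<t-\varepsilon\Big)-\varepsilon\le\prod_{i\in J}P(|v_i|<t)\le P\Big(\max_{i\in J}|v_i|<t+\varepsilon\Big)+\varepsilon.$$

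**Proof:** We may assume that $t$ is large. Put $\delta=e^{-b_0t/83}\le1/t$ and $p_i=P(|v_i|\ge t)$. All indices range over $J$. It suffices to show

$$P(\max|v_i|<t-2\delta)-Ct\delta\le\prod(1-p_i)\le P(\max|v_i|<t+2\delta)+Ct\delta. \tag{7}$$

*Reductions.* Indices with $p_i=0$ may be discarded. We may also assume $\sum p_i\le t+1$. Indeed, otherwise some subfamily has its sum in $[t,t+1]$, and its product is at most $e^{-t}\le\delta$. The right inequality of (7) is then trivial, and the left one follows from the left one for the subfamily.

Write $p_i=2e^{-h_i}$. By (3), $h_i\ge t^2/2$, so $\sum e^{-2h_i}\le\delta$. Lemma 1, applied at $t-\delta$ and at $t$ and combined with (3), gives

$$P(v_i\ge t-\delta)\ge\frac{e^{-(1-\delta/t)h_i}}{Ch_i},\qquad P(v_i\ge t+\delta)\le(Ch_ie^{-h_i})^{1+\delta/t}.$$

With $r_i=Ch_i^2e^{-\delta h_i/t}$, it follows that

$$p_i\le r_iP(|v_i|\ge t-\delta),\qquad P(|v_i|\ge t+\delta)+e^{-2h_i}\le r_ip_i. \tag{8}$$

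*Choice of weights.* Fix a smooth non-increasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$\omega_i(x)=\exp\Big(-2h_i\,\chi\Big(\frac{|x|-s}\delta\Big)\Big),\qquad\mu_i=\mathbb E\omega_i(v_i),\qquad w_i=q_i\omega_i.$$

We consider two choices of the parameters:

- (a) $s=t-2\delta$ and $q_i=p_i/\mu_i$. Here $\mu_i\ge P(|v_i|\ge t-\delta)\ge p_i$.
- (b) $s=t+\delta$ and $q_i=1$. Here $\mu_i\le P(|v_i|\ge t+\delta)+e^{-2h_i}$.

In both cases $w_i$ is an $L_i$-weight with $L_i=Ch_i/\delta$. By (3) and (8),

$$e^{-2h_i}\le\mu_i\le e^{-t},\qquad q_i^2\mu_i\le r_ip_i. \tag{9}$$

From now on we omit the argument $v_i$ of $w_i$ and $\omega_i$.

*Pairs.* We have $\omega_i=e^{-2h_i}+\int\mathbf 1\{|v_i|\ge y\}\,\nu_i(dy)$ for a measure $\nu_i$ of mass at most $1$ on $[s,s+\delta]$. Jensen's inequality and (9) give

$$\int\Phi\big(P(|v_i|\ge y)\big)\,\nu_i(dy)\le\Phi(\mu_i)\le C\sqrt{h_i\mu_i}.$$

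For $i\ne j$, apply Lemma 2 to $\pm u_i,\pm u_j$ and integrate against $\nu_i\otimes\nu_j$. We get

$$\mathbb E[\omega_i\omega_j]\le2\mu_i\mu_j+Ce^{-b_0t}\sqrt{h_i\mu_ih_j\mu_j}.$$

By (9), this implies

$$\mathbb E[w_iw_j]+\mathbb Ew_i\,\mathbb Ew_j\le Ce^{-b_0t}\sqrt{h_ir_ip_i}\sqrt{h_jr_jp_j}. \tag{10}$$

*Neighbors.* Write $i\sim j$ if $i\ne j$ and $(L_iL_j)^{12}\gamma_{ij}>\delta^4$. Uniformly in $h_i$,

$$L_i^{24}h_ir_i\le C\delta^{-24}h_i^{27}e^{-\delta h_i/t}\le C\delta^{-24}(t/\delta)^{27}\le C\delta^{-78}.$$

Multiply the right side of (10) by $\delta^{-4}(L_iL_j)^{12}\gamma_{ij}$, which exceeds $1$ for neighbors. Using (5), we obtain

$$\sum_{i\sim j}\big(\mathbb E[w_iw_j]+\mathbb Ew_i\,\mathbb Ew_j\big)\le Ce^{-b_0t}\delta^{-82}\sum_{i,j}\gamma_{ij}\sqrt{p_ip_j}\le C\delta\sum_ip_i\le Ct\delta. \tag{11}$$

*Factorization.* By telescoping,

$$\Big|\mathbb E\prod(1-w_i)-\prod(1-\mathbb Ew_i)\Big|\le\sum_i\Big|\operatorname{Cov}\Big(w_i,\prod_{j<i}(1-w_j)\Big)\Big|.$$

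Deleting the neighbors of $i$ changes the $i$-th product by at most $\sum_{j\sim i}w_j$. The total effect on the covariances is bounded by (11). After the deletion, Lemma 4 bounds the $i$-th covariance by $C\delta\,\mathbb Ew_i$. In both cases $\mathbb Ew_i\le p_i+e^{-2h_i}$. Hence

$$\Big|\mathbb E\prod(1-w_i)-\prod(1-\mathbb Ew_i)\Big|\le Ct\delta.$$

In case (a), $\mathbb Ew_i=p_i$, and $\prod(1-w_i)\ge1-\delta$ on the event $\max|v_i|<t-2\delta$. This proves the left inequality of (7).

In case (b), $\prod(1-\mathbb Ew_i)\ge\prod(1-p_i)-\delta$, and $\prod(1-w_i)=0$ on the event $\max|v_i|\ge t+2\delta$. This proves the right inequality. $\square$

## 3 Computing the Rademacher Complexity of Spectral Classes

### 3.1 Complexity of the full spectral class

We can now prove our main result.

**Theorem 1** *Let $U$ be any orthogonal $2n\times2n$ matrix and let $\kappa$ be given by (1). For all $c,M>0$,*

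$$\Big|R(U,\Delta)-\frac{\sqrt c}{nM}\,\kappa\Big|\le\frac{\sqrt c}{nM}\,Ce^{-b\kappa}.$$

**Proof:** Let $Z'=\max_i|\langle u_i,\sigma^{(i)}\rangle|$, where the $\sigma^{(i)}$ are independent copies of $\sigma$. Then $\mathbb EZ'=\kappa$, and Proposition 1 compares the distribution functions of $Z$ and $Z'$.

Talagrand's inequality [15] states that a convex $1$-Lipschitz function of independent uniform signs deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$. It applies to both $Z$ and $Z'$. In particular, each is within $C$ of its median in $L^2$.

Suppose first that $\kappa$ is bounded by a constant. Markov's inequality for $Z'$ and Proposition 1 at a large constant $t$ show that the median of $Z$ is bounded. Thus $|\mathbb EZ-\kappa|\le C$, which is enough.

Now let $\kappa$ be large. Proposition 1 holds for all $t\ge\kappa/2$ with the single value $\varepsilon=Ce^{-b\kappa/2}$. By concentration, $Z'\in[2\kappa/3,4\kappa/3)$ except with probability $C\varepsilon$. By Proposition 1, $Z\in[\kappa/2,3\kappa/2]$ except with probability $C\varepsilon$. Both medians therefore lie in the latter interval. By Cauchy–Schwarz, truncating $Z$ and $Z'$ to that interval changes their means by at most $C\sqrt\varepsilon$. By Proposition 1 again, the truncated means differ by

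$$\Big|\int_{\kappa/2}^{3\kappa/2}\big(P(Z<t)-P(Z'<t)\big)\,dt\Big|\le(1+\kappa)\varepsilon.$$

Hence $|\mathbb EZ-\kappa|\le Ce^{-b\kappa}$, and (2) gives the result. $\square$

*Remark:* The usual maximal inequality applied to $Z'$ gives $\kappa\le\sqrt{2\ln4n}$, which is the factor produced by the argument of [4]. We also have $\kappa\le\max_i\|u_i\|_1$, whatever the sample size. The value in Theorem 1 can be substituted for the complexity term in the generalization bound of [4, Corollary 1].

### 3.2 Accuracy of the formula

The number $\kappa$ depends only on the individual laws of the $v_i$. No formula with this property can be more accurate, except for the values of $b$ and $C$.

We shall use the following direct computation. If $u$ has $m$ non-zero entries, all equal to $\pm m^{-1/2}$, then $I_u(t)=\infty$ for $t>\sqrt m$, and otherwise

$$I_u(t)=m\Psi(t/\sqrt m),\qquad\Psi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x). \tag{12}$$

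**Theorem 2** *There are pairs of orthogonal matrices $U,\tilde U$, with arbitrarily large $\kappa$, whose columns all agree up to the order and signs of their entries, and for which*

$$R(\tilde U,\Delta)-R(U,\Delta)\ge\frac{\sqrt c}{nM}\,e^{-C\kappa}.$$

**Proof:** Let $m$ be a large power of two, and let $H$ be Sylvester's symmetric orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Let $U$ and $\tilde U$ be block diagonal, with $k$ copies of

$$\frac1{\sqrt2}\begin{pmatrix}H&H\\ \mathrm{Id}&-\mathrm{Id}\end{pmatrix}\qquad\text{and}\qquad\frac1{\sqrt2}\begin{pmatrix}H&\mathrm{Id}\\-\mathrm{Id}&H\end{pmatrix},$$

respectively. The corresponding maxima $Z,\tilde Z$ are at most $\sqrt m$.

Put $F(y)=P(|\sigma_1+\dots+\sigma_m|\ge y\sqrt m)$ and $y_0=\sqrt m/2$, and choose $k=\lceil1/(mF(y_0))\rceil$. Lemma 1 and (12) give $\ln F(y)=-m\Psi(y/\sqrt m)+O(\ln m)$ for $0<y\le\sqrt m$. Since $0.13<\Psi(1/2)<0.14$, we obtain

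$$e^{0.13m}\le k\le e^{0.14m},\qquad 1\le kmF(y_0)\le2,$$

$$F(y_0+3)\ge e^{-C\sqrt m}F(y_0),\qquad F(0.4\sqrt m)\ge e^{bm}F(y_0).$$

Let $A(t)$ be the sum of the probabilities $P(|v_i|\ge t)$ over one block. It is the same for both matrices. Each $\sqrt2\,v_i$ is a normalized sum of $m$ signs plus one further independent sign. So for $t=(y+1)/\sqrt2$ with $y>0$,

$$A(t)=m\big(F(y)+F(y+2)\big).$$

In a block of $\tilde U$, the $2m$ normalized sums have orthonormal coefficient vectors. By (3), any two of them both reach modulus $y$ with probability at most $4e^{-y^2}$. Bonferroni's inequality and the independence of the blocks give

$$P(\tilde Z<t)\le e^{-kA(t)}+8km^2e^{-y^2}.$$

The last term is at most $e^{-bm}$ for $y\ge0.4\sqrt m$. At $y=0.4\sqrt m$, so is the first. By monotonicity, $P(\tilde Z<t)\le e^{-kA(t)}+2e^{-bm}$ for all $t\ge0$.

For $U$, let $\Gamma(t)\le A(t)$ be the probability that some $|v_i|$ in a given block reaches $t$. Then

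$$P(Z<t)=(1-\Gamma(t))^k\ge e^{-k\Gamma(t)}-1/k.$$

Such a block contains only $m$ distinct normalized sums, so $\Gamma(t)\le mF(y)$. For $y\in[y_0,y_0+1]$ we thus have $kA\le4$ and $k(A-\Gamma)\ge e^{-C\sqrt m}$. Consequently

$$\mathbb E\tilde Z-\mathbb EZ\ge\int_0^{\sqrt m}\big(e^{-k\Gamma}-e^{-kA}\big)\,dt-\sqrt m\,\big(1/k+2e^{-bm}\big)\ge e^{-C\sqrt m}.$$

Finally, $kA\ge1$ at $y=y_0$, so (1) gives $\kappa\ge b\sqrt m$. $\square$

### 3.3 Complexity of constrained spectral classes

One may wish to bound other norms of the kernel besides its trace, for example its Frobenius or operator norm. The set $\Lambda$ is then invariant under permutations of the coordinates. At the cost of a larger error, we obtain a formula for all such classes that requires no probabilities to be computed. Define

$$B(t)=2\sum_ie^{-I_{u_i}(t)},\qquad\tau_k=\max\{t\ge0:B(t)\ge k\},\quad k=1,\dots,N.$$

The maximum exists because $B$ is non-increasing and left-continuous, starts at $2N$ and tends to $0$. Each $I_{u_i}(t)$ is a concave maximization in one variable, and $\tau_k$ can be found by bisection.

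**Theorem 3** *Let $U$ be orthogonal and let $\Lambda\subset\Delta$ be permutation invariant. Put $T=\sup_{\lambda\in\Lambda}(\sum_k\lambda_k\tau_k^2)^{1/2}$. Then*

$$\Big|R(U,\Lambda)-\frac{\sqrt c}{nM}\,T\Big|\le\frac{\sqrt c}{nM}\cdot\frac{C\ln(2+T)}{1+T}.$$

*For the full spectral class, $T=\tau_1$.*

**Proof:** Let $\mathcal N(t)=\#\{i:|v_i|\ge t\}$, so that $\mathbb E\mathcal N(t)\le B(t)$. For large $t$, put $t^-=\sqrt{t^2-16\ln t}$. We first show that

$$\mathbb E\mathcal N(t^-)\ge t^5B(t). \tag{13}$$

Suppose $I_{u_i}(t)=zt^2/2$ is finite. Then $z\ge1$ and $t\le\|u_i\|_1$, so $e^{-h}=P(v_i\ge t^-)$ is positive. Lemma 1 and (3) give

$$h-\ln(Ch)\le I_{u_i}(t^-)\le I_{u_i}(t)-8z\ln t.$$

Hence $h\le Czt^2$ and $e^{-h}\ge e^{-I_{u_i}(t)}t^{8z}/(Czt^2)\ge t^5e^{-I_{u_i}(t)}$. Summing over $i$ proves (13).

Call the level $t$ *regular* if

$$\mathcal N(t)\le B(t^-)\qquad\text{and}\qquad\mathcal N(t^--1/t)\ge\lfloor B(t)\rfloor.$$

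By (13), $\mathbb E\mathcal N(t)\le t^{-5}B(t^-)$. The first condition therefore fails with probability at most $t^{-5}$.

For the second, we may assume $k=\lfloor B(t)\rfloor\ge1$. By (13) there are $2k$ disjoint groups of indices, each with $\sum_iP(|v_i|\ge t^-)\ge t$. By Proposition 1, each group contains an index with $|v_i|\ge t^--1/t$, except with probability $2t^{-5}$. By Markov's inequality, at least $k$ groups do so, except with probability $4t^{-5}$. Thus $t$ is irregular with probability at most $5t^{-5}$.

Fix a large integer $j_0$. Let $\xi$ be the largest integer $j\ge j_0$ for which $\sqrt j$ is irregular, or $j_0$ if there is none. Then $\mathbb E\xi\le j_0+5\sum_jj^{-3/2}\le C$.

Let $v_{(k)}$ be the $k$-th largest of the $|v_i|$.

- If $j=\lfloor v_{(k)}^2\rfloor>\xi$, the first condition gives $\tau_k^2\ge j-8\ln j\ge j/2$.
- If $j=\lfloor\tau_k^2\rfloor>\xi$, the second gives $v_{(k)}^2\ge j-8\ln j-2$.

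It follows that, simultaneously for all $k$,

$$|v_{(k)}^2-\tau_k^2|\le C\big(\xi+\ln(2+\tau_k^2)\big).$$

Let $Y$ be the supremum in (2). By invariance, $Y^2=\sup_\lambda\sum_k\lambda_kv_{(k)}^2$. The concavity of the logarithm yields $|Y^2-T^2|\le C(\xi+\ln(2+T^2))$. Averaging over permutations shows that $Y^2\ge\frac1N\sum_iv_i^2=1$. Therefore $|Y-T|\le|Y^2-T^2|/(1+T)$, and it remains to take expectations. $\square$

*Remark:* For the full class there is an upper bound with explicit constants. For $t>s>\tau_1$, (3) gives $P(Z\ge t)\le B(t)\le B(s)e^{-(t^2-s^2)/2}$, where $B(s)<1$. Integrating, we obtain

$$R(U,\Delta)\le\frac1{nM}\sqrt{c\,(\tau_1^2+2)}.$$

## 4 Examples

Suppose that every eigenvector has $m$ non-zero entries of equal modulus, with arbitrary overlaps. By (12),

$$\tau_1=\sqrt m\;\Psi^{-1}\Big(\min\Big(\ln2,\frac{\ln2N}m\Big)\Big).$$

If $m\to\infty$ and $m\le\log_2N$, the true factor is asymptotic to $\sqrt m$. If $m\sim\alpha\ln N$, it is asymptotic to $\sqrt{\ln N}$ times a constant, which takes every value in $(0,\sqrt2)$ as $\alpha$ varies. The constant $\sqrt2$ of [4] appears only when $m/\ln N\to\infty$.

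For general eigenvectors, let $d(u)=\sum_lu_l^2\min(1,u_l^2\ln N)$. This measures the mass that $u$ places on large entries.

**Corollary 1** *For a sequence of orthogonal matrices with $N\to\infty$, we have $\mathbb EZ\sim\sqrt{2\ln N}$ if and only if, for every $\epsilon>0$ and all sufficiently large $N$, at least $N^{1-\epsilon}$ eigenvectors satisfy $d(u_i)\le\epsilon$.*

**Proof:** By Theorem 3 we may replace $\mathbb EZ$ by $\tau_1$, which is at most $\sqrt{2\ln2N}$. It suffices to consider small $\epsilon$. Let $\ln N\le t^2\le2\ln N$.

The function $x^2/2-\ln\cosh x$ is within constant factors of $x^2\min(1,x^2)$. Taking $\theta=t$ gives

$$I_u(t)\ge t^2/2+b\,d(u)\ln N.$$

We also have $\psi_u(\theta)\ge\theta^2/2-Cd(u)\ln N$ for $0\le\theta\le4t$. If $d(u)$ is small, the concave function $\theta t-\psi_u(\theta)$ is therefore negative at $4t$, and its maximum lies in $[0,4t]$. In that case

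$$I_u(t)\le t^2/2+Cd(u)\ln N.$$

If the condition holds, then $B(t)\ge N^{1-C\epsilon}e^{-t^2/2}$, so $\tau_1^2\ge2(1-C\epsilon)\ln N$ eventually. If it fails for some $\epsilon$ along a subsequence, then $B(t)\le2(N^{1-\epsilon}+N^{1-b\epsilon})e^{-t^2/2}$ there. Along that subsequence, $\tau_1^2\le(2-b\epsilon)\ln N$ eventually. $\square$

## 5 Conclusion

We have determined the Rademacher complexity of every spectral class, up to an error that is exponentially small in the factor being computed. To this accuracy the complexity depends only on the sizes of the entries of each eigenvector, and Theorem 2 shows that beyond it their arrangement matters. The factor $\sqrt{2\ln n}$ is needed exactly when $n^{1-o(1)}$ eigenvectors are spread out.

We have not optimized the constants, and our value of $b$ is small. Finding the best one remains open. Our lower bounds concern the Rademacher complexity, and we do not claim matching lower bounds on the test error.
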